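\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumerate}

\def\H{\mathcal{H}}
\def\S{\mathfrak{S}}
\def\E{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{On continuity of the entanglement of purification\\ and the cost of weak correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shirokov proved that the quantum mutual information converges along a convergent sequence of bipartite states if this sequence has a convergent extension whose local entropies converge to the finite entropy of the limit. He conjectured that this condition is also necessary. We show that it is in fact necessary and sufficient for convergence of a different quantity, the entanglement of purification $E_P$, and that the conjecture fails even for classical states.\smallskip

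We then prove a lower bound that separates the two quantities. For every product $\bigotimes_i\rho_i$ of bipartite states, $E_P\geq c\sum_i\delta_i\log(e/\delta_i)$, where $c>0$ is an absolute constant and $\delta_i$ is the infidelity between $\rho_i$ and the product of its marginals. For finite-dimensional states with marginals bounded below by a fixed multiple of the identity, the regularized entanglement of purification equals $(1+o(1))\,\delta\log(1/\delta)$ as $\delta\to0$, whereas the mutual information is $O(\delta)$.\smallskip

For infinite products of pairs with bounded local dimension, the conjecture becomes true when the mutual information is replaced by the reflected entropy.
\end{abstract}

\tableofcontents

\section{Introduction}

In infinite dimensions the quantum mutual information $I(A\!:\!B)$ is lower semicontinuous but not continuous. It is therefore important to know for which sequences $\rho^n_{AB}\to\rho^0_{AB}$ one has
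\begin{equation}\label{mi-conv}
\lim_{n\to+\infty}I(A\!:\!B)_{\rho^n}=I(A\!:\!B)_{\rho^0}<+\infty.
\end{equation}
Shirokov \cite{Sh} showed that local channels preserve this relation. He deduced that (\ref{mi-conv}) holds whenever there are extensions $\hat\rho^n_{ABE}$ of the states $\rho^n_{AB}$ such that
\begin{equation}\label{cond}
\hat\rho^n_{ABE}\to\hat\rho^0_{ABE}\quad\textrm{and}\quad H(\hat\rho^n_X)\to H(\hat\rho^0_X)<+\infty,\qquad X=AE\ \textrm{ or }\ X=BE.
\end{equation}
In \cite[Section 5.1.1]{Sh} it is conjectured that (\ref{mi-conv}) implies (\ref{cond}). This would reduce every instance of continuity of the mutual information to continuity of an entropy. For a constant sequence it would mean that any state with finite mutual information can be made by local channels from a pure state with finite entanglement.

In this paper we determine what condition (\ref{cond}) characterizes and study how far it is from (\ref{mi-conv}). The relevant quantity is the entanglement of purification \cite{THLD},
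$$
E_P(\rho_{AB})=\inf_{\hat\rho_{ABE}}H(\hat\rho_{AE}),
$$
where the infimum is over all extensions of $\rho_{AB}$. In finite dimensions its regularization $E_P^\infty(\rho)=\lim_m m^{-1}E_P(\rho^{\otimes m})$ is the entanglement cost of preparing $\rho$ by local operations with a vanishing rate of communication \cite{THLD}. Preparation problems of this kind in infinite dimensions are considered in \cite{LOq}.

In Section 3 we prove that, for arbitrary states, (\ref{cond}) is equivalent to
\begin{equation}\label{ep-conv}
\lim_{n\to+\infty}E_P(\rho^n)=E_P(\rho^0)<+\infty.
\end{equation}
The difficulty is that the extensions in (\ref{cond}) need not be optimal, while optimal extensions need not converge. Two purifications of a state are related by a nonlocal isometry, which may change the entropies of nearby states by an infinite amount. We overcome this with a spectral cutoff that approximates all finite-entropy purifications of a given state simultaneously.

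To compare (\ref{mi-conv}) with (\ref{ep-conv}) one needs lower bounds on $E_P$. Large gaps between $E_P$ and $I(A\!:\!B)$ are known for random states \cite{HLW} and for states on the symmetric or antisymmetric subspace \cite{CW}, and a counterexample to the conjecture could be assembled from those. In Section 4 we show that a gap is a general feature of weak correlations. Let
$$
\delta(\rho)=1-\big\|\sqrt{\rho}\sqrt{\rho_A\otimes\rho_B}\big\|_1^2 .
$$
We prove that
$$
E_P(\rho_1\otimes\dots\otimes\rho_m)\geq c\sum_{i=1}^m\delta(\rho_i)\log\frac{e}{\delta(\rho_i)}
$$
for arbitrary states $\rho_i$ in any dimensions, with an absolute constant $c>0$. If $\rho_A\geq\mu I_A$ and $\rho_B\geq\mu I_B$ for a fixed $\mu>0$, we obtain the exact leading term:
$$
E_P^\infty(\rho)=\delta\log\frac1\delta+O\Big(\delta\log\log\frac1\delta\Big),\qquad \delta=\delta(\rho)\to0 .
$$
For one copy the logarithm is elementary. The point is that it survives regularization, although $E_P$ is not additive \cite{KG}. In this regime the explicit lower bounds given by the mutual information \cite{THLD} and by the R\'enyi-2 reflected entropy \cite{AFLR} are $O(\delta)$, and the entanglement cost under LOCC vanishes. Our reduction to one copy uses the additive lower bound of Levin and Smith \cite{LS}, which is an optimization over ancillas of unbounded size. The new step is to estimate that optimization.

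Section 5 contains classical and quantum counterexamples to the conjecture. It also gives an explicit form of the criterion for infinite products of pairs with bounded local dimension. For such states, (\ref{cond}) holds for some extensions if and only if it holds for the canonical purifications. We do not know whether this is true for general states. The conjecture on global lower semicontinuity of the squashed entanglement, also mentioned in \cite{Sh}, is not settled here.

\section{Preliminaries}

All Hilbert spaces are separable and logarithms are natural. We write $\S(\H)$ for the set of states, $H(\cdot)$ and $H(\cdot\|\cdot)$ for the entropy and the relative entropy, and $\|\cdot\|_p$ for the Schatten norms. The letter $C$ denotes constants that may change from line to line. For a bipartite state $\rho$ we put $\bar\rho=\rho_A\otimes\rho_B$.

The function $\theta(x)=x\log(e/x)$ is concave and increasing on $[0,1]$ and dominates the binary entropy. Hence a state $\sigma$ of rank at most $D$ with an eigenvalue at least $1-x$ satisfies
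\begin{equation}\label{ent-ub}
H(\sigma)\leq\theta(x)+x\log D .
\end{equation}

A \emph{purification} of $\rho_{AB}$ is a unit vector $\psi\in\H_{AA'BB'}$ with marginal $\psi_{AB}=\rho_{AB}$. Entanglement and Schmidt rank always refer to the cut between $A,A'$ and $B,B'$. With $S(\psi)=H(\psi_{AA'})$ we have $E_P(\rho)=\inf_\psi S(\psi)$. The \emph{canonical} purification is $\sqrt\rho$ regarded as a vector. Its entropy $S_R(\rho)\geq E_P(\rho)$ is the \emph{reflected entropy} \cite{DF}.

The mutual information $I(A\!:\!B)_\rho=H(\rho\|\bar\rho)$ is lower semicontinuous, is monotone under local channels and does not exceed $2H(\rho_A)$. It is continuous if $A$ is finite-dimensional \cite{Sh}. Strong subadditivity gives
\begin{equation}\label{super}
\sum_{i=1}^m I(A_i\!:\!D)\leq I(A_1\dots A_m\!:\!D)+I(A_1\!:\ldots:\!A_m),
\end{equation}
where the last term is $H(\rho_{A_1\dots A_m}\|\bigotimes_i\rho_{A_i})$. In infinite dimensions (\ref{super}) follows by local truncation, using lower semicontinuity on the left and monotonicity on the right.

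The \emph{Bures distance} $\beta(\rho,\sigma)$ between positive trace-class operators is the least distance between their purifying vectors:
$$
\beta^2(\rho,\sigma)=\Tr\rho+\Tr\sigma-2\|\sqrt\rho\sqrt\sigma\|_1\leq\|\rho-\sigma\|_1 .
$$
It is a metric and does not increase under trace-nonincreasing completely positive maps. In finite dimensions it is preserved by a suitable projective measurement \cite{FC}. Note that $\delta(\rho)\leq\beta^2(\rho,\bar\rho)$.

We will use the Nussbaum--Szko\l a distribution \cite{NS}. Let $\rho=\sum_jp_jQ_j$ and $\sigma=\sum_iq_iP_i$ be spectral decompositions, with $p_j,q_i>0$, of states such that $H(\rho\|\sigma)<+\infty$. Give the pair $(i,j)$ the probability $p_j\Tr P_iQ_j$ and put $U=u_{ij}=\log(p_j/q_i)$. For every bounded array $a=(a_{ij})$,
\begin{equation}\label{NS-1}
\Big\|\sum_{i,j}a_{ij}P_iQ_j\sqrt\rho\,\Big\|_2^2=\E|a|^2 .
\end{equation}
Moreover $\E U=H(\rho\|\sigma)$ and $\E e^{-U}\leq1$. The inequalities $\min\{|u|,u^2\}\leq e(u-1+e^{-u})$ and $2(1-e^{-u/2})\leq u$ therefore give
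\begin{equation}\label{NS-2}
\E\min\{|U|,U^2\}\leq eH(\rho\|\sigma),\qquad \|\sqrt\rho-\sqrt\sigma\|_2^2\leq H(\rho\|\sigma).
\end{equation}

\section{Continuity criterion for the entanglement of purification}

\subsection{The criterion}

\begin{theorem}\label{main}
{\rm A)} The function $E_P$ is lower semicontinuous on $\S(\H_{AB})$, and the infimum in its definition is attained.\smallskip

\noindent{\rm B)} For any sequence $\{\rho^n\}\subset\S(\H_{AB})$ converging to a state $\rho^0$, the following properties are equivalent:
\begin{enumerate}[\rm(i)]
\item condition (\ref{cond}) holds for some extensions;
\item $E_P(\rho^n)\to E_P(\rho^0)<+\infty$;
\item $E_P(\rho^0)<+\infty$ and, for every purification $\phi$ of $\rho^0$ with $S(\phi)<+\infty$, there are purifications $\phi_n$ of $\rho^n$ such that $\phi_n\to\phi\otimes|00\rangle$ and $S(\phi_n)\to S(\phi)$. Here one qubit is added to each of the systems $A'$ and $B'$.
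\end{enumerate}
\end{theorem}

Strongly convergent sequences of channels have strongly convergent Stinespring isometries \cite{CSR}, and local isometries do not change $S$. So Theorem \ref{main}B implies the following analogue of the preservation property established in \cite{Sh} for the mutual information.

\begin{corollary}
If (\ref{ep-conv}) holds for a sequence $\rho^n\to\rho^0$, then it holds for the sequence $\Phi^n_A\otimes\Phi^n_B(\rho^n)$, for any channels $\Phi^n_A$ and $\Phi^n_B$ converging strongly (that is, at each input state) to channels $\Phi^0_A$ and $\Phi^0_B$.
\end{corollary}

\subsection{Three lemmas}

Let $\chi$ be a bipartite vector with squared Schmidt coefficients $\lambda_1\geq\lambda_2\geq\dots$. For $t\geq0$ let $d_\chi(t)$ be the distance from $\chi$ to the set of vectors of Schmidt rank at most $e^t$. Thus $d_\chi^2(t)=\sum_{k>e^t}\lambda_k$. Put
$$
\tn{\chi}^2=\|\chi\|^2+\int_0^\infty d_\chi^2(t)\,dt=\sum_k\lambda_k(1+\log k).
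$$
The Schmidt rank is subadditive, so
\begin{equation}\label{tri}
d_{\chi+\chi'}(t+\log2)\leq d_\chi(t)+d_{\chi'}(t),\qquad \tn{\chi+\chi'}\leq C(\tn{\chi}+\tn{\chi'}).
\end{equation}
It is also submultiplicative under tensor products and partial inner products. Hence $d_{y\otimes u}(2t)\leq d_y(t)\|u\|+\|y\|d_u(t)$, and similarly for $\langle u|\chi\rangle$. It follows that
\begin{equation}\label{prod}
\tn{y\otimes u}\leq C\tn{y}\,\tn{u},\qquad \tn{\langle u|\chi\rangle}\leq C\tn{u}\,\tn{\chi}
\end{equation}
for $y\in\H_{AB}$, $u\in\H_{A'B'}$ and $\chi\in\H_{AA'BB'}$.

\begin{lemma}\label{l-norm}
A unit vector $\chi$ satisfies $\int_0^\infty d_\chi^2(t)\,dt\leq S(\chi)\leq2\tn{\chi}^2$. For unit vectors $\chi_n\to\chi_0$, the relation $S(\chi_n)\to S(\chi_0)<+\infty$ holds if and only if $\tn{\chi_0}<+\infty$ and $\tn{\chi_n-\chi_0}\to0$.
\end{lemma}

\emph{Proof.} Since $\lambda_k\leq1/k$ and $-x\log x\leq-x\log y+y$ for $x,y>0$, we have
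\begin{equation}\label{term}
\lambda_k\log k\leq-\lambda_k\log\lambda_k\leq2\lambda_k\log k+k^{-2}.
\end{equation}
This gives the first claim. Each Schmidt coefficient is continuous. So the entropies converge to the finite value $S(\chi_0)$ exactly when $\lim_m\limsup_n\sum_{k>m}(-\lambda^n_k\log\lambda^n_k)=0$. We have $\int_T^\infty d_\chi^2(t)\,dt=\sum_k\lambda_k(\log k-T)_+$, so by (\ref{term}) this is the same as
$$
\lim_{T\to+\infty}\limsup_{n\to+\infty}\int_T^\infty d^2_{\chi_n}(t)\,dt=0 .
$$
The second claim now follows from (\ref{tri}) and the bound $d_{\chi_n-\chi_0}(t)\leq\|\chi_n-\chi_0\|$. $\square$

\begin{lemma}\label{l-comp}
Let $\psi_n$ be purifications of a convergent sequence $\{\rho^n\}$ with $s=\sup_nS(\psi_n)<+\infty$. After applying suitable isometries to $A'$ and $B'$, the sequence $\{\psi_n\}$ is relatively compact.
\end{lemma}

\emph{Proof.} Map the eigenvectors of $(\psi_n)_{A'}$, in nonincreasing order of eigenvalues, to a fixed orthonormal basis. Do the same for $B'$.

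Given $\varepsilon>0$, take a projector $P_A$ of finite rank $k$ such that $\Tr P_A\rho^n_A\geq1-\varepsilon^2$ for all $n$. Since $d^2_{\psi_n}(t)\leq s/t$, each $\psi_n$ is within $\varepsilon$ of a vector $\chi_n$ of Schmidt rank at most $r=e^{s/\varepsilon^2}$. The vector $P_A\chi_n$ is within $2\varepsilon$ of $\psi_n$, and its marginal on $A'$ has rank at most $kr$. So the first $\lfloor kr\rfloor$ basis vectors of $A'$ carry weight at least $1-4\varepsilon^2$ for all $n$. The same argument applies to $B'$. Thus the vectors $\psi_n$ can be uniformly approximated in finite-dimensional subspaces independent of $n$. $\square$\smallskip

The next lemma is the main step. The cutoff in it depends only on the state, and not on its purification.

\begin{lemma}\label{l-cut}
Let $\psi$ be a purification of $\rho$ with $S(\psi)<+\infty$. Let $f:[0,+\infty]\to[0,1]$ be a Lipschitz function equal to $1$ on $[0,1]$ and to $0$ on $[2,+\infty]$, and put $f_L(x)=f(-L^{-1}\log x)$. Then
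$$
\lim_{L\to+\infty}\tn{f_L(\rho)\psi-\psi}=0 .
$$
Moreover, $\tn{y}<+\infty$ for every eigenvector $y$ of $\rho$ with positive eigenvalue.
\end{lemma}

\emph{Proof.} Constants in this proof may depend on $f$. We have $H(\rho\|\bar\rho)\leq2S(\psi)<+\infty$. Consider the Nussbaum--Szko\l a distribution of the pair $(\rho,\bar\rho)$, and put $X=-\log p_j$ and $Y=-\log q_i$. Then $\E|X-Y|<+\infty$ by (\ref{NS-2}). The function
$$
\gamma(t)=\big(\E\min\{1,|X-Y|^2/t^2\}\big)^{1/2}
$$
is nonincreasing, and $\int_0^\infty\gamma^2(t)\,dt=2\E|X-Y|<+\infty$. By (\ref{NS-1}),
\begin{equation}\label{loc}
\|f_t(\rho)\psi-f_t(\bar\rho)\psi\|\leq C\gamma(t).
\end{equation}
We claim that for all $L\geq1$ and $t\geq1$,
\begin{equation}\label{dom}
d_{f_L(\rho)\psi}(5t)\leq C\gamma(t/2)+Ce^{-t}+d_\psi(t).
\end{equation}
It suffices to find a contraction $O$ that is a sum of at most $e^{4t}$ product operators on $\H_A\otimes\H_B$ and satisfies $\|f_L(\rho)\psi-O\psi\|\leq C\gamma(t/2)+Ce^{-t}$. Indeed, we can then apply $O$ to the best approximation of $\psi$ of Schmidt rank at most $e^t$.

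Let $t\leq2L$. We have $f_L(\bar\rho)=f((h_A+h_B)/L)$, where $h_A=-\log\rho_A$ and $h_B=-\log\rho_B$. Divide $[0,2L)$ into $m=\lfloor e^t\rfloor$ equal intervals with left endpoints $x_k$. Let $\Pi_k$ be the corresponding spectral projectors of $h_A$. The contraction
$$
O=\sum_{k=1}^m\Pi_k\otimes f((x_k+h_B)/L)
$$
is within $C/m$ of $f_L(\bar\rho)$ in the operator norm. Since $\gamma(L)\leq\gamma(t/2)$, it has the required property by (\ref{loc}).

Let $t>2L$. Then $f_L(\rho)=f_L(\rho)f_t(\rho)$. Let $\Pi$ be the spectral projector of $\bar\rho$ for the interval $[e^{-2t},1]$, and put $O=\Pi f_L(\rho)f_t(\bar\rho)$. By (\ref{NS-1}),
$$
\|(I-\Pi)f_L(\rho)\psi\|^2\leq\Pr\{X\leq t,\ Y>2t\}\leq\gamma^2(t).
$$
Together with (\ref{loc}) this gives $\|f_L(\rho)\psi-O\psi\|\leq C\gamma(t)$. The support and the range of $O$ lie in $\mathcal K\otimes\H_B$, where $\mathcal K$ is the spectral subspace of $\rho_A$ for $[e^{-2t},1]$. Since $\dim\mathcal K\leq e^{2t}$, the operator $O$ is a sum of at most $e^{4t}$ product operators. This proves (\ref{dom}).

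By (\ref{tri}) and (\ref{dom}), the functions $d_{f_L(\rho)\psi-\psi}$ have a square-integrable majorant independent of $L$. They are also bounded by $\|f_L(\rho)\psi-\psi\|$, which tends to zero. The first assertion follows by dominated convergence.

Finally, let $y$ be a unit eigenvector of $\rho$ with eigenvalue $p>0$. Its projection onto the spectral subspace of $\bar\rho$ for $[e^{-t},1]$ has Schmidt rank at most $e^t$. Hence
$$
\int_0^\infty d_y^2(t)\,dt\leq\langle y|(-\log\bar\rho)|y\rangle\leq-\log p+p^{-1}\E|X-Y|<+\infty.\quad\square
$$

\subsection{Proof of Theorem \ref{main}}

A) Let $\rho^n\to\rho^0$. We may assume that $E_P(\rho^n)$ has a finite limit. Choose purifications with $S(\psi_n)\leq E_P(\rho^n)+1/n$. By Lemma \ref{l-comp} we may assume that a subsequence converges to a purification $\psi_0$ of $\rho^0$. Lower semicontinuity of the entropy gives $E_P(\rho^0)\leq S(\psi_0)\leq\lim_nE_P(\rho^n)$. For a constant sequence this argument proves attainment.\smallskip

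B) It is clear that (iii) implies (i). Taking an optimal $\phi$ and using part A, we see that (iii) implies (ii).

Assume (i) or (ii). Then every subsequence of $\{\rho^n\}$ has a further subsequence with purifications such that
\begin{equation}\label{good}
\psi_n\to\psi_0,\qquad S(\psi_n)\to S(\psi_0)<+\infty.
\end{equation}
Under (i), purify $\hat\rho^n_{ABE}$ by its square root and give the purifying system to the party that does not hold $E$. Under (ii), use the proof of part A. In particular, $E_P(\rho^0)<+\infty$.

Fix a purification $\phi$ of $\rho^0$ with $S(\phi)<+\infty$. Let $a_n$ be the infimum of $\tn{\phi'-\phi\otimes|00\rangle}$ over all purifications $\phi'$ of $\rho^n$.\footnote{All ancillas are embedded in fixed infinite-dimensional spaces.} By Lemma \ref{l-norm} we have to show that $a_n\to0$. It suffices to do this along a subsequence satisfying (\ref{good}).

Write
$$
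\rho^0=\sum_jp_j|y_j\rangle\langle y_j|,\qquad\psi_0=\sum_j\sqrt{p_j}\,y_j\otimes u_j,\qquad\phi=\sum_j\sqrt{p_j}\,y_j\otimes v_j,
$$
where $p_j>0$ and the three families of vectors are orthonormal. By Lemma \ref{l-cut} and (\ref{prod}), all $\tn{u_j}$ and $\tn{v_j}$ are finite.

Let $\vartheta$ equal $0$ on $[0,1]$ and $\pi/2$ on $[2,+\infty]$, and let it be linear in between. Put $f=\cos\vartheta$ and $g=\sin\vartheta$. Define an isometry from $\H_{A'B'}$ to $\H_{A'B'}\otimes\mathbb C^2\otimes\mathbb C^2$ by
$$
W_L=\sum_jf_L(p_j)|v_j\rangle\langle u_j|\otimes|00\rangle+\Big(I-\sum_j(1-g_L(p_j))|u_j\rangle\langle u_j|\Big)\otimes|11\rangle .
$$
Both sums are finite. So (\ref{tri}) and (\ref{prod}) give $\tn{W_L\chi}\leq C_L\tn{\chi}$ for all $\chi$. By (\ref{good}) and Lemma \ref{l-norm}, $\tn{W_L(\psi_n-\psi_0)}\to0$ for each fixed $L$. The vector $W_L\psi_n$ is a purification of $\rho^n$, and
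$$
W_L\psi_0=f_L(\rho^0)\phi\otimes|00\rangle+g_L(\rho^0)\psi_0\otimes|11\rangle .
$$
Hence, with an absolute constant $C$,
$$
\limsup_{n\to+\infty}a_n\leq C\big(\tn{f_L(\rho^0)\phi-\phi}+\tn{g_L(\rho^0)\psi_0}\big).
$$
Lemma \ref{l-cut}, applied to $f$ and to $1-g$, shows that the right hand side tends to zero as $L\to+\infty$. $\square$

\section{The cost of weak correlations}

For a purification $\psi$ put
$$
J(\psi)=I(A\!:\!BB')_\psi+I(B\!:\!AA')_\psi\leq4S(\psi).
$$
We will estimate $J(\psi)$ from below and then use (\ref{super}).

We first introduce notation for the case of finite-dimensional $A,A',B,B'$. We restrict $\H_A$ and $\H_B$ to the supports of $\rho_A$ and $\rho_B$. Let $\psi=\sum_k\sqrt{s_k}\,a_k\otimes b_k$ be a Schmidt decomposition with $s_k>0$. Let $M$ be a system with orthonormal basis $\{|k\rangle\}$, and put $\sigma=\sum_ks_k|k\rangle\langle k|$. We write operators on $AM$ and $BM$ in the block form $X=\sum_{k,l}X_{kl}\otimes|k\rangle\langle l|$. Define the states $\omega,\tau$ on $AM$ and $\omega',\tau'$ on $BM$ by
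$$
\omega_{kl}=\sqrt{s_ks_l}\,\Tr_{A'}|a_k\rangle\langle a_l|,\qquad\omega'_{kl}=\sqrt{s_ks_l}\,\Tr_{B'}|b_k\rangle\langle b_l|,
$$
$\tau=\rho_A\otimes\sigma$ and $\tau'=\rho_B\otimes\sigma$. Then $J(\psi)=H(\omega\|\tau)+H(\omega'\|\tau')$.

For operators $X$ on $AM$ and $Y$ on $BM$ put
$$
X\star Y=\sum_{k,l}\frac{X_{kl}\otimes Y_{kl}}{\sqrt{s_ks_l}} .
$$
This is an operator on $AB$, and
\begin{equation}\label{star}
\omega\star\omega'=\rho,\qquad\tau\star Y=\rho_A\otimes Y_B,\qquad X\star\tau'=X_A\otimes\rho_B .
\end{equation}
If $Y\geq0$ and $Y_M\leq\sigma$, then the map $X\mapsto X\star Y$ is completely positive and trace-nonincreasing, by Choi's criterion. It is a channel if $Y_M=\sigma$. The same holds with the roles of $X$ and $Y$ exchanged.

\subsection{Arbitrary states}

\begin{proposition}\label{p-log}
There is an absolute constant $c_0>0$ such that $J(\psi)\geq c_0\,\theta(\delta(\rho))$ for every bipartite state $\rho$ and every purification $\psi$ of $\rho$.
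\end{proposition}

The idea is that the correlation between $A$ and $B$ passes through two weak links, $\omega$ and $\omega'$. If their likelihood ratios with respect to $\tau$ and $\tau'$ are moderate, the result is of second order. A first order effect needs large likelihood ratios, and these cost a logarithm.

The following lemma removes the large likelihood ratios. It is in the spirit of the substate theorem \cite{JRS} and of partial smoothing \cite{ABJT}, but gives a bound that is small together with the relative entropy. We use the weighted norm $\|X\|_\tau=\|\tau^{-1/4}X\tau^{-1/4}\|_2$.

\begin{lemma}\label{l-filter}
Let $\omega$ and $\tau=\rho_A\otimes\sigma$ be as above, with $H(\omega\|\tau)\leq\varepsilon$. For every $\lambda\geq1$ there is an operator $\tilde\omega\geq0$ such that $\tilde\omega_A\leq\rho_A$, $\tilde\omega_M\leq\sigma$ and
$$
\beta^2(\omega,\tilde\omega)\leq C\varepsilon/\lambda,\qquad1-\Tr\tilde\omega\leq C\varepsilon/\lambda,\qquad\|\tilde\omega-\tau\|_\tau^2\leq Ce^\lambda\varepsilon,
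$$
where $C$ is an absolute constant.
\end{lemma}

\emph{Proof.} Fix a smooth even positive definite function $f_0$ supported in $[-1,1]$ with $f_0(0)=1$, for instance the normalized autocorrelation of a bump function. Put $f(u)=f_0(u/\lambda)$. Then $f(u)=\int e^{itu}\nu(dt)$ for a probability measure $\nu$, and $0\leq1-f(u)\leq C\min\{1,u^2/\lambda^2\}$.

In the notation of (\ref{NS-1}) for the pair $(\omega,\tau)$, put
$$
\xi=\sum_{i,j}f(u_{ij})P_iQ_j\sqrt\omega=\int\tau^{-it}\omega^{it}\sqrt\omega\,\nu(dt),\qquad\tilde\omega=\xi\xi^*.
$$
Powers of $\omega$ are taken on its support. Convexity of the map $\xi\mapsto\xi\xi^*$ gives $\tilde\omega\leq\int\tau^{-it}\omega\tau^{it}\nu(dt)$. The marginals of the last operator are $\rho_A$ and $\sigma$.

By (\ref{NS-2}), $\E(1-f(U))\leq C\varepsilon/\lambda$. Hence (\ref{NS-1}) gives
$$
\|\xi-\sqrt\omega\|_2^2=\E(1-f(U))^2\leq C\varepsilon/\lambda,\qquad1-\Tr\tilde\omega=\E(1-f(U)^2)\leq C\varepsilon/\lambda .
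$$

For the last estimate put $F(u)=e^{u/2}f(u)$ and
$$
K=\tau^{-1/2}\xi=\sum_{i,j}F(u_{ij})P_iQ_j=\int\hat F(t)\,\tau^{-it}\omega^{it}\,dt,
$$
where $F(u)=\int\hat F(t)e^{itu}dt$. Then
$$
\|K\|\leq\|\hat F\|_{L^1}\leq C(\|F\|_{L^2}+\|F'\|_{L^2})\leq Ce^{\lambda/2}.
$$
Also $|F(u)-1|\leq Ce^{\lambda/2}\min\{1,|u|\}$, so $\|(K-I)\sqrt\omega\|_2^2\leq Ce^\lambda\varepsilon$ by (\ref{NS-1}) and (\ref{NS-2}). Since $\Tr\sqrt\tau\,G\sqrt\tau\,G\leq\Tr\tau G^2$ for Hermitian $G$, we obtain
\begin{align*}
\|\tilde\omega-\tau\|_\tau&\leq\|\sqrt\tau\,(KK^*-I)\|_2\\
&=\|(\xi-\sqrt\omega)K^*+\sqrt\omega\,(K^*-I)+(\sqrt\omega-\sqrt\tau)\|_2\leq Ce^{\lambda/2}\sqrt\varepsilon.\quad\square
\end{align*}

\emph{Proof of Proposition \ref{p-log}.} We may assume that all systems are finite-dimensional. Indeed, first apply to $A$ and $B$ channels with finite-dimensional outputs that converge strongly to the identity, and add their environments to $A'$ and $B'$. This does not increase $J$, and $\delta$ is continuous. Then approximate $\psi$ by vectors with finite-dimensional $A'$ and $B'$, using that $J$ is continuous for finite-dimensional $A$ and $B$.

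Put $\varepsilon=J(\psi)$. If $\varepsilon=0$ then $\rho=\bar\rho$. Since $\theta\leq1$, we may also assume that $\varepsilon\leq e^{-4}$. Apply Lemma \ref{l-filter} with $\lambda=\frac14\log(1/\varepsilon)$ to both $\omega$ and $\omega'$, and put $\tilde\rho=\tilde\omega\star\tilde\omega'$. Monotonicity of the Bures distance gives
\begin{equation}\label{b-1}
\beta(\rho,\tilde\rho)\leq\beta(\omega,\tilde\omega)+\beta(\omega',\tilde\omega')\leq C\sqrt{\varepsilon/\lambda}.
\end{equation}
Let $R=(\tilde\omega-\tau)\star(\tilde\omega'-\tau')$. By (\ref{star}),
$$
\bar\rho+R=\tilde\rho+(\rho_A-\tilde\omega_A)\otimes\rho_B+\rho_A\otimes(\rho_B-\tilde\omega'_B).
$$
So $\bar\rho+R\geq0$, and
\begin{equation}\label{b-2}
\beta^2(\tilde\rho,\bar\rho+R)\leq C\varepsilon/\lambda.
\end{equation}
We have $\|X\|_\tau^2=\sum_{k,l}\|X_{kl}\|^2_{\rho_A}/\sqrt{s_ks_l}$. The triangle and Cauchy--Schwarz inequalities therefore give $\|X\star Y\|_{\bar\rho}\leq\|X\|_\tau\|Y\|_{\tau'}$. In particular, $\|R\|_{\bar\rho}\leq Ce^\lambda\varepsilon$.

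Let $\{\Pi_x\}$ be a projective measurement that preserves $\beta(\bar\rho+R,\bar\rho)$. Put $p_x=\Tr\Pi_x\bar\rho$, $r_x=\Tr\Pi_xR$ and $G=\sum_x(r_x/p_x)\Pi_x$. Then
$$
\sum_x\frac{r_x^2}{p_x}=\Tr GR\leq\|R\|_{\bar\rho}\,(\Tr\bar\rho G^2)^{1/2}=\|R\|_{\bar\rho}\Big(\sum_x\frac{r_x^2}{p_x}\Big)^{1/2}.
$$
It follows that
\begin{equation}\label{b-3}
\beta^2(\bar\rho+R,\bar\rho)=\sum_x(\sqrt{p_x+r_x}-\sqrt{p_x})^2\leq\|R\|_{\bar\rho}^2\leq C\varepsilon^{3/2}.
\end{equation}
Inequalities (\ref{b-1})--(\ref{b-3}) give $\delta(\rho)\leq C\varepsilon/\log(1/\varepsilon)$, and hence $\theta(\delta(\rho))\leq C\varepsilon$. $\square$

\begin{theorem}\label{t-log}
Let $c=c_0/4$. For every state $\rho$ of a system $A_1\dots A_mB_1\dots B_m$,
$$
c\sum_{i=1}^m\theta(\delta(\rho_{A_iB_i}))\leq E_P(\rho)+\frac14\big[I(A_1\!:\ldots:\!A_m)_\rho+I(B_1\!:\ldots:\!B_m)_\rho\big].
$$
In particular, $E_P(\bigotimes_i\rho_i)\geq c\sum_i\theta(\delta(\rho_i))$ for arbitrary bipartite states $\rho_i$, and $E_P^\infty(\rho)\geq c\,\theta(\delta(\rho))$ for every bipartite state $\rho$.
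\end{theorem}

\emph{Proof.} Write $A=A_1\dots A_m$ and $B=B_1\dots B_m$. A purification $\psi$ of $\rho$ is also a purification of $\rho_{A_iB_i}$, with the remaining systems included in the ancillas. By Proposition \ref{p-log},
\begin{equation}\label{site}
c_0\,\theta(\delta(\rho_{A_iB_i}))\leq I(A_i\!:\!BB')_\psi+I(B_i\!:\!AA')_\psi .
\end{equation}
Sum over $i$, and use (\ref{super}) and $J(\psi)\leq4S(\psi)$. $\square$

\subsection{States with nondegenerate marginals}

\begin{theorem}\label{t-sharp}
For every $\mu>0$ there are $C_\mu<+\infty$ and $\delta_\mu>0$ with the following property. Let $\rho$ be a finite-dimensional state such that $\rho_A\geq\mu I_A$, $\rho_B\geq\mu I_B$ and $0<\delta=\delta(\rho)\leq\delta_\mu$. Then $I(A\!:\!B)_\rho\leq C_\mu\delta$ and
$$
\delta\Big(\log\frac1\delta-4\log\log\frac1\delta-C_\mu\Big)\leq E_P^\infty(\rho)\leq E_P(\rho)\leq\delta\Big(\log\frac1\delta+C_\mu\Big).
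$$
\end{theorem}

\emph{Proof.} Constants in this proof depend only on $\mu$. The dimensions $d_A$ and $d_B$ are at most $1/\mu$. Put $\ell=\log(1/\delta)$ and $\lambda=\ell-4\log\ell$.

Since $\|\rho-\bar\rho\|_1\leq2\sqrt\delta$ and $\bar\rho\geq\mu^2I$, we have
$$
I(A\!:\!B)_\rho\leq\log\Tr\rho^2\bar\rho^{-1}\leq\Tr(\rho-\bar\rho)^2\bar\rho^{-1}\leq C\delta.
$$
By Uhlmann's theorem, $\rho$ has a purification with $A'\cong A$ and $B'\cong B$ whose squared overlap with a product purification of $\bar\rho$ equals $1-\delta$. So the upper bound on $E_P(\rho)$ follows from (\ref{ent-ub}).

We will show that every purification $\psi$ of $\rho$ satisfies
\begin{equation}\label{J-sharp}
J(\psi)\geq2\lambda\delta-C\delta .
\end{equation}
This implies the lower bound by the argument of Levin and Smith \cite{LS}, which we recall. Let $\psi$ be a purification of $\rho^{\otimes m}$ with finite $S(\psi)$. Since $H(A')+H(B')\geq H(A^mB^m)$, we have
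\begin{align*}
J(\psi)&=2S(\psi)+H(A^m)+H(B^m)-H(A')-H(B')\\
&\leq2S(\psi)+mI(A\!:\!B)_\rho .
\end{align*}
On the other hand, (\ref{super}) and (\ref{J-sharp}) give $J(\psi)\geq m(2\lambda\delta-C\delta)$. Hence $S(\psi)\geq m(\lambda\delta-C\delta)$.

To prove (\ref{J-sharp}) we may assume, by continuity and after replacing $\mu$ by $\mu/2$, that $A'$ and $B'$ are finite-dimensional. We may also assume that $\varepsilon=J(\psi)\leq2\ell\delta$. By symmetry it suffices to show that $H(\omega\|\tau)\geq\lambda\delta-C\delta$. We will construct a test operator for the variational formula for the relative entropy.

Let $T\geq0$ be the solution of $\rho=T\bar\rho T$. Then $\Tr\bar\rho T=\sqrt{1-\delta}$, and the operator $Z=T-\sqrt{1-\delta}\,I$ satisfies
$$
\Tr\bar\rho Z=0,\qquad\Tr\bar\rho Z^2=\delta,\qquad\|Z\|_2\leq\sqrt\delta/\mu,\qquad\Tr\rho Z=2\delta+O(\delta^{3/2}).
$$
Let $\hat Z$ be the image of $Z$ under the dual of the channel $X\mapsto X\star\omega'$. Then $\|\hat Z\|\leq\|Z\|$ and $\Tr\omega\hat Z=\Tr\rho Z$. Kadison's inequality gives $\Tr\tau\hat Z^2\leq\delta$.

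Let $w$ be the convolution of the indicators of $[-\lambda-\frac12,\lambda+\frac12]$ and $[-\frac12,\frac12]$. Thus $0\leq w\leq1$, with $w=1$ on $[-\lambda,\lambda]$ and $w=0$ outside $[-\lambda-1,\lambda+1]$. Let $\mathcal T$ be the map that multiplies each block $X_{kl}$ by $w(\log(s_k/s_l))$. We have $\mathcal T(X)=\int\hat w(t)\sigma^{it}X\sigma^{-it}dt$, where $\|\hat w\|_{L^1}\leq\sqrt{2\lambda+1}$. Our test operator is
$$
G=\lambda(\hat Z-\mathcal T(\hat Z)),\qquad\|G\|\leq C\ell^{3/2}\sqrt\delta .
$$

We first show that $\mathcal T(\hat Z)$ has a negligible expectation. Put $X=\omega-\tau$ and $Y=\omega'-\tau'$. Define the Hermitian operator $V$ by $V_{kl}=X_{kl}/(s_k+s_l)$, and put
$$
N_X=\sum_{k,l}\frac{\|X_{kl}\|_2^2}{s_k+s_l}=\Tr XV=2\Tr(I_A\otimes\sigma)V^2.
$$
Both $\omega$ and $\tau$ are at most $d_AI_A\otimes\sigma$. So (\ref{NS-2}) gives
$$
N_X\leq\|\sqrt\omega-\sqrt\tau\|_2\big(\|V\sqrt\omega\|_2+\|V\sqrt\tau\|_2\big)\leq\sqrt{2d_A\varepsilon N_X}.
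$$
Thus $N_X\leq C\varepsilon$, and similarly $N_Y\leq C\varepsilon$. In the nonzero blocks of $\mathcal T(X)$ we have $s_k+s_l\leq Ce^{\lambda/2}\sqrt{s_ks_l}$. By (\ref{star}), $\mathcal T(\omega)\star\omega'=\bar\rho+\mathcal T(X)\star Y$. Therefore
$$
|\Tr\omega\mathcal T(\hat Z)|=|\Tr(\mathcal T(X)\star Y)Z|\leq Ce^{\lambda/2}\sqrt{N_XN_Y}\,\|Z\|_2\leq C\delta/\ell .
$$
It follows that $\Tr\omega G=2\lambda\delta+O(\delta)$.

Next expand $\Tr e^{\log\tau+G}$ in the Dyson series. By H\"older's inequality the term of order $n$ has modulus at most $\|G\|^n/n!$. So the terms of order at least three sum to $O(\delta)$. The first order term vanishes, since $G$ has zero diagonal blocks. In a product eigenbasis of $\tau$ with eigenvalues $t_x$, the second order term is
$$
\frac12\sum_{x,y}|G_{xy}|^2\frac{t_x-t_y}{\log t_x-\log t_y}.
$$
We have $|G_{xy}|\leq\lambda|\hat Z_{xy}|$, and $G_{xy}\neq0$ implies $|\log(t_x/t_y)|\geq\lambda-\log(1/\mu)$. So this term is at most
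$$
\frac{\lambda^2\,\Tr\tau\hat Z^2}{\lambda-\log(1/\mu)}\leq\lambda\delta+C\delta .
$$
The variational formula now gives
$$
H(\omega\|\tau)\geq\Tr\omega G-\log\Tr e^{\log\tau+G}\geq\lambda\delta-C\delta.\quad\square
$$

\section{Applications}

\subsection{Classical counterexamples}

We call a state \emph{classical} if it is diagonal in a fixed product basis.

\begin{corollary}\label{c-false}
There is a classical state with $I(A\!:\!B)<+\infty$ and $E_P=+\infty$. There is also a sequence of classical states of finite rank, converging to a pure product state, for which $I(A\!:\!B)\to0$ and $E_P\to+\infty$. In particular, (\ref{mi-conv}) does not imply (\ref{cond}).
\end{corollary}

\emph{Proof.} Let $\gamma_r$ be the state of two uniform bits that agree with probability $(1+r)/2$. Then $I(A\!:\!B)_{\gamma_r}\leq r^2$ and $\delta(\gamma_r)=(1-\sqrt{1-r^2})/2\geq r^2/4$. By Theorem \ref{t-log}, the state $\sigma_m=\gamma_{1/\sqrt m}^{\otimes m}$ satisfies
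$$
I(A\!:\!B)_{\sigma_m}\leq1,\qquad E_P(\sigma_m)\geq\frac c4\log m .
$$

Consider a mixture $\bigoplus_kp_k\varrho_k$ of states whose supports are mutually orthogonal on both $A$ and $B$. Its mutual information is $\sum_kp_k[I(A\!:\!B)_{\varrho_k}-\log p_k]$. Its entanglement of purification is at least $\sum_kp_kE_P(\varrho_k)$. To see this, measure $k$ on the system $A$ of a purification and use concavity of the entropy of $BB'$.

So the state $\bigoplus_{k\geq1}2^{-k}\sigma_{m_k}$ with $\log m_k\geq2^k$ proves the first assertion. The states $(1-p_n)|00\rangle\langle00|\oplus p_n\sigma_n$ with $p_n=(\log n)^{-1/2}$, $n\geq3$, prove the second. $\square$

\subsection{Infinite products of pairs}

Let $\H_A=\bigotimes_{i\geq1}\H_{A_i}$ and $\H_B=\bigotimes_{i\geq1}\H_{B_i}$ be incomplete tensor products with respect to fixed vectors $|0\rangle$. We call $\rho\in\S(\H_{AB})$ a \emph{product of pairs}, and write $\rho=\bigotimes_i\rho_i$, if its marginal on $A_1B_1\dots A_kB_k$ is $\rho_1\otimes\dots\otimes\rho_k$ for each $k$.

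\begin{theorem}\label{t-prod}
Suppose that $\dim\H_{A_i}\leq d$ for all $i$.\smallskip

\noindent{\rm A)} Every product of pairs $\rho=\bigotimes_i\rho_i$ satisfies
$$
c\sum_i\theta(\delta(\rho_i))\leq E_P(\rho)\leq S_R(\rho)\leq(2+4\log d)\sum_i\theta(\delta(\rho_i)).
$$

\noindent{\rm B)} For products of pairs $\rho^n=\bigotimes_i\rho^n_i$ converging to $\rho^0$, the following properties are equivalent:
\begin{enumerate}[\rm(i)]
\item condition (\ref{cond}) holds for some extensions;
\item $S_R(\rho^n)\to S_R(\rho^0)<+\infty$;
\item $\lim_{k\to+\infty}\limsup_{n\to+\infty}\sum_{i>k}\theta(\delta(\rho^n_i))=0$.
\end{enumerate}
\end{theorem}

\emph{Proof.} The channels that reset all systems with $i>k$ to $|0\rangle$ converge strongly to the identity as $k\to+\infty$. We will use this twice.

A) The first inequality follows from Theorem \ref{t-log}, since $E_P$ does not increase under local partial traces.

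The function $S_R$ is nonnegative, additive and lower semicontinuous. Hence $S_R(\rho)=\sum_iS_R(\rho_i)$. By H\"older's inequality,
$$
\Tr\sqrt{\rho_i}\sqrt{\bar\rho_i}\geq\|\sqrt{\rho_i}\sqrt{\bar\rho_i}\|_1^2=1-\delta(\rho_i).
$$
So the largest squared Schmidt coefficient of the canonical purification of $\rho_i$ is at least $1-2\delta(\rho_i)$. Its Schmidt rank is at most $d^2$, and (\ref{ent-ub}) gives
\begin{equation}\label{SR}
S_R(\rho_i)\leq(2+4\log d)\,\theta(\delta(\rho_i)).
\end{equation}

B) Each term $S_R(\rho^n_i)$ converges to $S_R(\rho^0_i)$, so (iii) implies (ii) by (\ref{SR}). The canonical purifications converge, so (ii) implies (i).

Assume (i). By Theorem \ref{main} there are purifications satisfying (\ref{good}). Put $D=BB'$. The implication (\ref{cond})$\Rightarrow$(\ref{mi-conv}), applied to the systems $A$ and $D$, gives $I(A\!:\!D)_{\psi_n}\to I(A\!:\!D)_{\psi_0}<+\infty$. The systems $A_i$ are independent, so (\ref{super}) and lower semicontinuity yield
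$$
\limsup_{n\to+\infty}\sum_{i>k}I(A_i\!:\!D)_{\psi_n}\leq I(A\!:\!D)_{\psi_0}-I(A_1\dots A_k\!:\!D)_{\psi_0}.
$$
The right hand side tends to zero as $k\to+\infty$, again by lower semicontinuity. The same holds with the two parties exchanged. Now (iii) follows from (\ref{site}). $\square$\medskip

\textbf{Example.} Let $A_i$ and $B_i$ be qubits, let $|W\rangle=(|01\rangle+|10\rangle)/\sqrt2$, and put
$$
\rho_i=(1-\varepsilon_i)|00\rangle\langle00|+\varepsilon_i|W\rangle\langle W|,\qquad\sum_i\varepsilon_i<+\infty .
$$
The state $\rho=\bigotimes_i\rho_i$ describes a weak multimode photon source followed by a balanced beam splitter, with finite mean photon number. We have $I(A_i\!:\!B_i)=\varepsilon_i\log2+O(\varepsilon_i^2)$, so $I(A\!:\!B)_\rho$ is always finite.

The singlet is orthogonal to the support of $\rho_i$ and has weight at least $\varepsilon_i/4$ in $\bar\rho_i$. Also $\|\rho_i-\bar\rho_i\|_1=O(\varepsilon_i)$. So $\delta(\rho_i)$ is of order $\varepsilon_i$. By Theorem \ref{t-prod}, the state $\rho$ can be made by local channels from a pure state with finite entanglement if and only if $\sum_i\varepsilon_i\log(1/\varepsilon_i)<+\infty$. This fails, for instance, if $\varepsilon_i=1/(i\log^2i)$ for $i\geq3$.

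\end{document}
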